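# How many Gaussians is a generalized Gaussian patch prior worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Gaussian mixture models (GGMMs) have been reported to fit image patches better than Gaussian mixture models (GMMs) with the same number of components. We ask how large a GMM must be to catch up. We show that a separable generalized Gaussian on patches of $P$ pixels is worth $\exp(R+O(\sqrt P))$ Gaussians, where the rate $R$ is an explicit average of its discrepancy function. For a noiseless Laplacian prior, $R=\frac P2(1+\gamma-\log\pi)$, with $\gamma$ Euler's constant. Below this threshold, every GMM is nearly singular with respect to the prior, whatever its means and covariance matrices. Above it, zero-mean Gaussians sharing one eigenbasis suffice. The same rate, computed on noisy patches, is the exact threshold for the posterior mean of a GMM to denoise optimally. In contrast, selecting one component and applying its Wiener filter is suboptimal at every finite rate: the best piecewise affine estimator with $K$ pieces has an excess error per pixel of order $K^{-4/P}$, up to an arbitrarily small change in the exponent.

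**Key words.** Generalized Gaussian distribution, Gaussian mixtures, patch priors, piecewise linear estimators, entropy inequalities.

**AMS subject classifications.** 68U10, 62H30, 94A17

## 1. Introduction

A patch prior is a probability model for the small windows of a clean image. Among the most widely used is the GMM, on which the Expected Patch Log-Likelihood (EPLL) algorithm [18] and piecewise linear estimators [17] are built. Deledalle, Parameswaran and Nguyen [4] replaced each Gaussian by a product of generalized Gaussian distributions (GGDs), with one scale and one shape per eigendirection. With 200 components on each side, their GGMM obtained a higher likelihood than the GMM and a slightly lower denoising error. This comparison leaves open whether a moderately larger GMM would have done as well.

Some sufficiently large GMM always does; see [11] for the densities that GMMs can approximate in Kullback–Leibler divergence. Quantitative results are of three kinds. First, approximating every coordinate by $n$ Gaussians, as in independent factor analysis [1], costs $n^P$ components, with $n\to\infty$ as the error vanishes. The $O(1/K)$ bound of Li and Barron [9] is also an upper bound only. Second, matching upper and lower bounds were obtained by Ma, Wu and Yang [10] for one-dimensional location mixtures of fixed variance. Third, soft covering and channel resolvability [16, 8] determine exponential rates in high dimension, but for mixtures of product distributions in a fixed basis. None of these gives the size required of a patch GMM, each of whose components chooses its own full covariance matrix.

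In this paper, we determine that size, both for modeling patches and for denoising them.

**Contributions.** We attach to each GGD a number that we call its Gaussian rate (Proposition 3.1). Our main contribution is to prove that no GMM can beat this rate in likelihood (Theorem 4.1), in total variation (Theorem 4.3) or in denoising error (Theorem 5.1). These bounds are non-asymptotic and place no restriction on the parameters of the GMM. They follow from one entropy inequality, Lemma B.1. We match them by random constructions (Theorems 4.2 and 5.1), which adapt soft covering [16, 8] and the analysis of importance sampling in [3]. Lastly, we find the optimal error exponent of piecewise affine estimators, uniformly in the dimension (Theorem 5.2). To our knowledge, the threshold and this exponent are new.

**Potential impacts beyond image denoising.** The threshold theorems use only two facts about a GGD: it is a Gaussian scale mixture, and its peak and fourth moment are bounded at unit variance. They therefore apply to other independent component models with these properties. Theorem 5.1 also gives the number of Gaussians needed to represent the score of such a model at a fixed noise level, which is the quantity learned by diffusion models.

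**Organization.** Section 2 describes the models, and Section 3 defines the Gaussian rate. Section 4 concerns densities and Section 5 concerns denoisers. The proofs are gathered in the appendices.

## 2. Background

Logarithms are natural. We write $h$ for differential entropy, $I$ for mutual information, $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. All shapes lie in a fixed interval $[\nu_0,2]$ with $\nu_0>0$; the choice in [4] is $\nu_0=0.3$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu_0$.

### 2.1. GGMM priors

The scalar GGD with variance $\lambda^2$ and shape $\nu$ has density

$$
\mathcal G(x;0,\lambda,\nu)=\frac{\exp(-|x/\lambda_\nu|^\nu)}{2\lambda_\nu\Gamma(1+1/\nu)},\qquad \lambda_\nu=\lambda\sqrt{\frac{\Gamma(1/\nu)}{\Gamma(3/\nu)}} .
$$

For $\nu\le2$, it is the law of $\sqrt V Z$, where $Z$ is standard Gaussian and $V>0$ is independent of $Z$ [15, 6]. The *discrepancy function* of [4] is

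$$
f^\nu_{\sigma,\lambda}=-\log\big[\mathcal G(\cdot\,;0,\lambda,\nu)*\mathcal N(0,\sigma^2)\big].
$$

We allow $\sigma=0$, in which case there is no convolution.

A clean patch $X\in\mathbb R^P$ follows a GGMM with $L$ components, of weights $a_l>0$. Given the component $l$, the coordinates of $U_l^tX$ are independent GGDs with parameters $(\lambda_{l,j},\nu_{l,j})$, where $U_l$ is orthogonal. The patch $Y$ is obtained by adding white Gaussian noise of variance $\sigma^2\ge0$. Its density is

$$
p=\sum_{l=1}^La_lp_l,\qquad p_l(y)=\exp\Big[-\sum_{j=1}^Pf^{\nu_{l,j}}_{\sigma,\lambda_{l,j}}\big((U_l^ty)_j\big)\Big]. \tag{2.1}
$$

We compare $p$ with the class $\mathcal M_K$ of all mixtures $q=\sum_kw_kN_k$ of at most $K$ nondegenerate Gaussian densities on $\mathbb R^P$. Their weights, means and covariance matrices are arbitrary.

### 2.2. Patch denoising with GMM priors

Let $\sigma>0$. The estimator with the least mean square error is

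$$
\eta(y)=\mathbb E[X\mid Y=y]=y+\sigma^2\nabla\log p(y).
$$

The excess error per pixel of any other estimator $\hat x$ is

$$
\mathcal E(\hat x)=\frac1P\,\mathbb E\|\hat x(Y)-\eta(Y)\|^2 .
$$

A GMM prior, with noisy density $q\in\mathcal M_K$, can be used in two ways. Its posterior mean $\eta_q(y)=y+\sigma^2\nabla\log q(y)$ averages the $K$ Wiener filters with the weights

$$
\xi_k(y)=w_kN_k(y)/q(y). \tag{2.2}
$$

The patch step of EPLL keeps only the filter with the largest $\xi_k(y)$. It belongs to the class $\mathcal A_K$ of estimators that are affine on each cell of a measurable partition of $\mathbb R^P$ into at most $K$ cells.

## 3. Gaussian rate: definition and properties

For a scalar $Y$ with density $\exp(-f^\nu_{\sigma,\lambda})$, we define the *Gaussian rate*

$$
r^\nu_{\sigma,\lambda}=\mathbb E\big[f^\nu_{\sigma,\lambda}(Y)-\log|Y|\big]-c_0, \tag{3.1}
$$

where $c_0=\frac12\log(2\pi e)-\mathbb E\log|Z|=\frac12(1+\gamma+\log4\pi)$. For the model (2.1), we set

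$$
R_l=\sum_{j=1}^Pr^{\nu_{l,j}}_{\sigma,\lambda_{l,j}}\qquad\text{and}\qquad R=\max_lR_l .
$$

**Proposition 3.1.** *Let $H(a)=\log\Gamma(1+a)+a-a\psi(a)$, where $\psi=\Gamma'/\Gamma$. The Gaussian rate has the following properties.*

- *(information)* $r^\nu_{\sigma,\lambda}=I(V;Y)$.
- *(reduction)* $r^\nu_{\sigma,\lambda}=r^\nu_{\sigma/\lambda,1}$.
- *(positivity)* $r^\nu_{\sigma,\lambda}\ge0$, *with equality only for $\nu=2$.*
- *(monotonicity)* $r^\nu_{\sigma,\lambda}$ *is nonincreasing in $\sigma$.*
- *(clean patches)* $r^\nu_{0,\lambda}=H(1/\nu)-H(1/2)$.

Appendix A contains the proof. For example, a clean Laplacian coefficient has rate $\frac12(1+\gamma-\log\pi)$. Table 1 gives other values.

**Table 1.** One clean component with constant shape on $8\times8$ patches. The last row evaluates the lower bound of Theorem 4.1 below.

| Shape $\nu$ | 2 | 1.5 | 1 | 0.5 | 0.3 |
|---|---|---|---|---|---|
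| Rate $r^\nu_{0,\lambda}$ | 0 | 0.082 | 0.216 | 0.487 | 0.710 |
| $e^{R}$ | 1 | $2\cdot10^2$ | $10^6$ | $3\cdot10^{13}$ | $5\cdot10^{19}$ |
| Bound on KL for $K=200$ (nats) | 0 | 0 | 0.46 | 4.2 | 10.2 |

## 4. Patch densities: analysis and approximations

### 4.1. Theoretical analysis

The information property says that $R_l$ measures what a patch reveals about the hidden variances of its coordinates. This concerns one particular way of writing $p_l$ as a mixture of Gaussians. A GMM may also translate and rotate its components, and so might be more economical. The next theorem rules this out. Define

$$
\Phi(K)=\Big[\frac4{\pi^2P}\sum_{l=1}^La_l\,(R_l-\log K)_+^2-\log L\Big]_+ . \tag{4.1}
$$

**Theorem 4.1.** *For every $\sigma\ge0$ and every $q\in\mathcal M_K$,*

$$
\mathrm{KL}(p\,\|\,q)\ge\Phi(K).
$$

The proof, in Appendix B, uses the statistic $\sum_j\log|y_j|$. Under a Gaussian with covariance $\Sigma$, its mean is at least $\frac12\log\det\Sigma+P\,\mathbb E\log|Z|$, with equality for centered Gaussians aligned with the axes. Hence, at a given value of this statistic, translations and rotations can only lower the entropy of a component. Components of lower entropy must be more numerous to account for the entropy of $p$.

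### 4.2. Approximation by random mixtures

To attain the rate, we draw the hidden variances at random $K$ times and use one Gaussian per draw.

**Theorem 4.2.** *Let $\sigma\ge0$, and assume that*

$$
\log K\ge R+\log L+\Delta\quad\text{for some }1\le\Delta\le P. \tag{4.2}
$$

*There are zero-mean GMM priors with at most $K$ components, each diagonal in one of the bases $U_l$, whose noisy densities $q$ and $q'$ satisfy*

$$
\mathrm{TV}(p,q)\le2e^{-c\Delta^2/P}\qquad\text{and}\qquad\mathrm{KL}(p\,\|\,q')\le CP\,e^{-c\Delta^2/P}.
$$

This is proved in Appendix C. In total variation, we can describe the error for every $K$. Let $A(t)=\sum_{l:R_l>t}a_l$ be the weight of the components whose rate exceeds $t$.

**Theorem 4.3.** *For all $\sigma\ge0$, $K\ge1$ and $1\le\Delta\le P$,*

$$
A(\log K+\Delta)-Le^{-c\Delta^2/P}\;\le\;\inf_{q\in\mathcal M_K}\mathrm{TV}(p,q)\;\le\;A\big(\log(K/L)-\Delta\big)+2e^{-c\Delta^2/P}.
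$$

Appendix D gives the proof. For fixed $L$ and large $P$, the optimal error is thus a staircase in $\log K$, with a step of height $a_l$ at $R_l$. When $L=1$, it falls from nearly 1 to nearly 0 within the window $\log K=R\pm O(\sqrt P)$.

The exponential cost is specific to the separable model of [4]. The classical multivariate GGD [13] is elliptical, and the number of Gaussians it requires does not grow with the dimension.

**Proposition 4.4.** *Let $p^{\rm ell}(x)\propto\exp(-\|\Sigma^{-1/2}x\|_2^\nu)$ on $\mathbb R^P$. For all $P\ge1$ and $K\ge2$,*

$$
\inf_{q\in\mathcal M_K}\mathrm{TV}(p^{\rm ell},q)\le C/\log K .
$$

See Appendix E for the proof.

## 5. Patch denoisers: analysis and approximations

Throughout this section, $\sigma>0$ and $\bar v=\sigma^2+\max_{l,j}\lambda_{l,j}^2$.

### 5.1. Posterior mean

A poor likelihood does not imply poor denoising. A GMM can move almost all of its mass far from the data while hardly changing $\eta_q$ on the data. A GMM trained directly for denoising might therefore need far fewer components than Theorem 4.1 suggests. It turns out to have the same threshold.

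**Theorem 5.1.** *Every GMM prior with at most $K$ components satisfies*

$$
\mathcal E(\eta_q)\ge\frac{4\sigma^4}{\bar v}\Big(\frac{\Phi(K)}P\Big)^2 .
$$

*Conversely, under (4.2), some zero-mean GMM prior with at most $K$ components satisfies*

$$
\mathcal E(\eta_q)\le C\,\bar v\,e^{-c\Delta^2/P}.
$$

The proof, in Appendix F, combines the lemmas of Appendices B and C with Stam's inequality.

**Remark.** Take $L=1$ and the same $(\lambda,\nu)$ on all coordinates. Let $K=\lceil e^{tP}\rceil$ and $P\to\infty$. If $t>r^\nu_{\sigma,\lambda}$, the optimal values of KL, TV and $\mathcal E$ tend to zero exponentially fast. If $t<r^\nu_{\sigma,\lambda}$, then $\mathrm{KL}/P$ and $\mathcal E$ stay bounded away from zero, and TV tends to 1. By Proposition 3.1, stronger noise can only lower this threshold, but it remains positive whenever $\nu<2$.

### 5.2. Classification followed by linear shrinkage

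Estimators that select a single filter have no finite threshold, even if the partition and the filters are optimized freely.

**Theorem 5.2.** *Let $L=1$, and let all coordinates have the same scale $\lambda$ and the same shape $\nu<2$. For every $\delta>0$, there are $c,C>0$, depending only on $(\delta,\nu,\lambda,\sigma)$, such that for all $P,K\ge1$,*

$$
c\,K^{-(4+\delta)/P}\;\le\;\inf_{\hat x\in\mathcal A_K}\mathcal E(\hat x)\;\le\;C\,K^{-(4-\delta)/P}.
$$

This is proved in Appendix G. The upper bound uses diagonal filters, so full matrices do not improve the exponent.

**Remark.** For $K=\lceil e^{tP}\rceil$ with $t>r^\nu_{\sigma,\lambda}$, averaging the filters of a suitable GMM gives an exponentially small excess error. Selecting one filter, for any GMM of that size, leaves an excess error bounded below independently of $P$. We do not claim that the particular selection rule of EPLL attains the upper bound of Theorem 5.2.

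## 6. Conclusions and Discussion

The $P$ shape parameters of a separable generalized Gaussian replace exponentially many Gaussian components, and the exponent is the sum of the rates (3.1). This exponent governs likelihood, total variation and denoising by the posterior mean. When a single Wiener filter is selected, optimal denoising requires a superexponential number of components.

These results concern one patch drawn from the GGMM. They do not cover the aggregation and iterations of EPLL. Their benchmark is the posterior mean, rather than the maximum a posteriori shrinkage used in [4]. At $P=64$, the window $O(\sqrt P)$ is not negligible, so the values $e^R$ in Table 1 are only indicative. The bound of Theorem 4.1 holds for every $P$.

Two questions remain open: the shape of the transition inside the window, and the exact denoising error below the threshold.

## Appendix A. Proof of Proposition 3.1

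In this appendix, $Y$ is scalar, with density $g=e^{-f}$ and variance $v=\lambda^2+\sigma^2$. Given $V$, it is centered Gaussian with variance $T=V+\sigma^2$. Set

$$
B=f(Y)-\log|Y|\qquad\text{and}\qquad\imath=\log\frac{\mathcal N(Y;0,T)}{g(Y)} .
$$

**Lemma A.1.** *We have $\|g\|_\infty\le Cv^{-1/2}$ and $\mathbb EY^4\le Cv^2$. Moreover, there is $C_1\ge4$, depending only on $\nu_0$, such that for $W\in\{B,\imath\}$,*

$$
\log\mathbb E\,e^{\theta(W-\mathbb EW)}\le C_1\theta^2\qquad\text{for }|\theta|\le1/8. \tag{A.1}
$$

*Proof.* The laws of $B$ and $\imath$ are invariant under rescaling, so we take $v=1$. The peak and the fourth moment of a unit-variance GGD are continuous in $\nu\in[\nu_0,2]$. This bounds $\mathbb EY^4$. It also bounds $\|g\|_\infty$, because one of $\lambda^2,\sigma^2$ is at least $1/2$ and convolution does not increase the maximum of a density.

Consequently $\mathbb Ee^{-B}=\mathbb E[|Y|g(Y)]\le C$. By Hölder's inequality on $\{|y|>1\}$,

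$$
\mathbb Ee^{B/4}=\int|y|^{-1/4}g^{3/4}\le C+\Big(\int y^2g\Big)^{3/4}\Big(\int_{|y|>1}|y|^{-7}\Big)^{1/4}\le C .
$$

Next, $|y|\,\mathcal N(y;0,T)\le1$ gives $\imath\le B$, and $\mathbb Ee^{-\imath}=1$. In both cases we obtain $\mathbb Ee^{|W|/4}\le C$, and hence $|\mathbb EW|\le C$. The inequality $e^x\le1+x+x^2e^{|x|}$ now gives (A.1). ∎

*Proof of Proposition 3.1.* We have $\mathbb E\log|Y|=\frac12\mathbb E\log T+\mathbb E\log|Z|$, with all terms finite. Therefore

$$
I(V;Y)=h(Y)-\tfrac12\mathbb E\log(2\pi eT)=h(Y)-\mathbb E\log|Y|-c_0=r^\nu_{\sigma,\lambda}.
$$

Reduction follows by rescaling, and monotonicity by the data processing inequality. If $I(V;Y)=0$, then $V$ is constant, so the GGD is Gaussian and $\nu=2$.

For $\sigma=0$, take $\lambda_\nu=1$ and put $a=1/\nu$. Then $|Y|^\nu$ has the Gamma law of shape $a$. Thus $\mathbb Ef(Y)=\log(2\Gamma(1+a))+a$ and $\mathbb E\log|Y|=a\psi(a)$, which give $\mathbb EB=\log2+H(a)$. At $\nu=2$, this quantity equals $c_0$. ∎

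## Appendix B. Proof of Theorem 4.1

We use the variational inequality of Donsker and Varadhan,

$$
\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^F. \tag{B.1}
$$

For a bounded density $\mu$ with finite second moments, let $N_\mu$ be the Gaussian with the same mean and covariance $\Sigma$. The negentropy of $\mu$ is

$$
D(\mu)=\min_{N\text{ Gaussian}}\mathrm{KL}(\mu\|N)=\mathrm{KL}(\mu\|N_\mu)=\tfrac12\log\det(2\pi e\Sigma)-h(\mu). \tag{B.2}
$$

It is invariant under rotations. We call $\mu$ *admissible* if, in addition, every $\log|y_j|$ is $\mu$-integrable. We then define

$$
\mathcal R(\mu)=h(\mu)-\sum_{j=1}^P\mathbb E_\mu\log|y_j|-Pc_0 .
$$

In the basis $U_l$, we have $\mathcal R(p_l)=R_l$, and every density bounded by a multiple of $p_l$ is admissible.

**Lemma B.1.** *Every admissible $\mu$ satisfies $\mathcal R(\mu)\le\frac\pi2\sqrt{P\,D(\mu)}$.*

*Proof.* Fix $0<\theta<1$. Under $N_\mu$, the law of $y_j$ given $y_1,\dots,y_{j-1}$ is Gaussian with a deterministic variance $v_j$, and $\prod_jv_j=\det\Sigma$. Among intervals of given length, the centered one has the largest standard Gaussian measure. Hence, for every $m$,

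$$
\mathbb E|m+\sqrt{v_j}Z|^{-\theta}\le v_j^{-\theta/2}\,\mathbb E|Z|^{-\theta}.
$$

Integrating successively over $y_P,\dots,y_1$ yields

$$
\mathbb E_{N_\mu}\prod_j|y_j|^{-\theta}\le(\det\Sigma)^{-\theta/2}\big(\mathbb E|Z|^{-\theta}\big)^P .
$$

Apply (B.1) with $\mu'=N_\mu$ and $F=-\theta\sum_j\log|y_j|$, divide by $\theta$, and add the expression for $h(\mu)$ from (B.2). The determinants cancel, leaving

$$
\mathcal R(\mu)\le\frac{1-\theta}\theta D(\mu)+\frac P\theta\Lambda(\theta),\qquad\Lambda(\theta)=\log\mathbb E|Z|^{-\theta}+\theta\,\mathbb E\log|Z| .
$$

We have $\Lambda(0)=\Lambda'(0)=0$. Since $\mathbb E|Z|^{-\theta}=2^{-\theta/2}\Gamma(\frac{1-\theta}2)/\sqrt\pi$,

$$
\Lambda''(\theta)=\sum_{n\ge1\text{ odd}}\frac1{(n-\theta)^2}\le\frac{\pi^2}{8(1-\theta)^2}\le\frac{\pi^2}{16}\Big(\frac{\theta^2}{1-\theta}\Big)'' .
$$

Thus $\Lambda(\theta)\le\frac{\pi^2}{16}\frac{\theta^2}{1-\theta}$. With $s=(1-\theta)/\theta$, we get $\mathcal R(\mu)\le sD(\mu)+\pi^2P/(16s)$. It remains to optimize over $s>0$. ∎

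**Lemma B.2.** *Let $Y$ have an admissible density $\mu$. Let $k\in\{1,\dots,K\}$ be any random label, and let $\mu_k$ be the density of $Y$ given $k$. Then*

$$
\mathbb E\,D(\mu_k)\ge\frac4{\pi^2P}\big(\mathcal R(\mu)-\log K\big)_+^2 .
$$

*Proof.* Each $\mu_k$ is admissible. By Lemma B.1 and Jensen's inequality,

$$
\mathcal R(\mu)=I(k;Y)+\mathbb E\,\mathcal R(\mu_k)\le\log K+\tfrac\pi2\sqrt{P\,\mathbb ED(\mu_k)} .\qquad∎
$$

**Lemma B.3.** *Let $Y\sim p$, and let $k\in\{1,\dots,K\}$ be drawn from any conditional law given $Y$. The conditional densities $\mu_k$ satisfy $\mathbb E\,D(\mu_k)\ge\Phi(K)$.*

*Proof.* Let $l$ be the GGMM component that generated $Y$, and let $\mu_{k,l}$ be the density of $Y$ given $(k,l)$. Then

$$
\mathbb ED(\mu_{k,l})\le\mathbb E\,\mathrm{KL}(\mu_{k,l}\|N_{\mu_k})=\mathbb ED(\mu_k)+I(l;Y\mid k)\le\mathbb ED(\mu_k)+\log L .
$$

Conditionally on $l$, apply Lemma B.2 to $p_l$ in the basis $U_l$, and average with the weights $a_l$. Together with $D\ge0$, this gives the claim. ∎

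*Proof of Theorem 4.1.* We interpret the mixture as a clustering, as in Gauss mixture vector quantization [7]. Let $Y\sim\mu$, and draw $k$ with the probabilities $\xi_k(Y)$ of (2.2). If $\bar w$ is the law of $k$, then

$$
\frac{\bar w_k\mu_k}{w_kN_k}=\frac\mu q . \tag{B.3}
$$

Taking the expectation of the logarithm gives

$$
\mathrm{KL}(\mu\|q)=\mathrm{KL}(\bar w\|w)+\mathbb E\,\mathrm{KL}(\mu_k\|N_k)\ge\mathbb ED(\mu_k). \tag{B.4}
$$

We conclude by taking $\mu=p$ and applying Lemma B.3. ∎

## Appendix C. Proof of Theorem 4.2

Let $u=(l,V_1,\dots,V_P)$ collect the hidden variables of the GGMM. Put

$$
\Sigma_u=U_l\operatorname{diag}(V)U_l^t,\qquad N_u=\mathcal N(0,\Sigma_u+\sigma^2\mathrm{Id}),\qquad\omega(u,y)=N_u(y)/p(y).
$$

Then $p=\mathbb E_uN_u$, where $\mathbb E_u$ averages over the prior law of $u$.

**Lemma C.1.** *Assume (4.2). Let $n\ge K/2$, and let $u_1,\dots,u_n$ be independent copies of $u$, independent of $Y\sim p$. For every measurable $\phi(u,y)$ with values in a Euclidean unit ball,*

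$$
\mathbb E\Big\|\frac1n\sum_{k=1}^n(\omega\phi)(u_k,Y)-\mathbb E_u(\omega\phi)(u,Y)\Big\|\le\varepsilon:=4e^{-\Delta^2/(8C_1P)} .
$$

*Proof.* Take $\theta=\Delta/(2C_1P)\le1/8$. Fix $y$, and write $\omega_k=\omega(u_k,y)$. By symmetrization with independent random signs, the expectation over the $u_k$ is at most

$$
\frac2n\mathbb E\Big(\sum_k\omega_k^2\Big)^{1/2}\le\frac2n\mathbb E\Big(\sum_k\omega_k^{1+\theta}\Big)^{\frac1{1+\theta}}\le2\Big(n^{-\theta}\,\mathbb E_u\,\omega(u,y)^{1+\theta}\Big)^{\frac1{1+\theta}} .
$$

After integration against $p$, Jensen's inequality gives the bound $2(n^{-\theta}m)^{1/(1+\theta)}$, where $m=\mathbb E_u\int N_u\,\omega^\theta$.

We have $\omega\le N_u/(a_lp_l)$. When $y$ is drawn from $N_u$, and conditionally on $l$, the variable $\log(N_u/p_l)(y)$ is a sum of $P$ independent variables of the form $\imath$ in Appendix A. Its mean is $R_l$. By (A.1),

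$$
m\le\sum_la_l^{1-\theta}e^{\theta R_l+C_1P\theta^2}\le L^\theta e^{\theta R+C_1P\theta^2}.
$$

Hence $n^{-\theta}m\le2^\theta e^{-\theta\Delta+C_1P\theta^2}=2^\theta e^{-\Delta^2/(4C_1P)}$. The claim follows since $\frac12\le\frac1{1+\theta}\le1$. ∎

*Proof of Theorem 4.2.* Condition (4.2) implies $K\ge2L$. Apply Lemma C.1 with $n=K-L$ and $\phi=1$. Some realization of $q=\frac1n\sum_kN_{u_k}$ satisfies $\int|q-p|\le\varepsilon$, which proves the first bound.

For the second bound, we use the remaining $L$ components to cover the region where $q$ is too small. Let $\bar q=\sum_la_lN_{p_l}$. In the basis $U_l$, Lemma A.1 gives

$$
\log\frac{p_l}{N_{p_l}}(y)\le\sum_j\Big(C+\frac{y_j^2}{2(\lambda_{l,j}^2+\sigma^2)}\Big),
$$

and the right-hand side has $L^2(p_l)$ norm at most $CP$. The function $t\mapsto t(\log_+t)^2$ is convex, so the associated $f$-divergence is jointly convex. Therefore

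$$
\mathbb E_p\Big(\log_+\frac p{\bar q}\Big)^2\le\sum_la_l\,\mathbb E_{p_l}\Big(\log_+\frac{p_l}{N_{p_l}}\Big)^2\le CP^2. \tag{C.1}
$$

If $\varepsilon>1/2$, take $q'=\bar q$ and use (C.1). Otherwise, take $q'=(1-\varepsilon)q+\varepsilon\bar q$. On the set $\{q\ge p/2\}$, we have $\log(p/q')\le2\varepsilon+2|q/p-1|$. The complement has $p$-probability at most $2\varepsilon$, and there $\log(p/q')\le\log(1/\varepsilon)+\log_+(p/\bar q)$. By the Cauchy–Schwarz inequality and (C.1),

$$
\mathrm{KL}(p\|q')\le4\varepsilon+2\varepsilon\log(1/\varepsilon)+CP\sqrt\varepsilon\le CP\sqrt\varepsilon .\qquad∎
$$

## Appendix D. Proof of Theorem 4.3

The next lemma uses a change of measure, a standard method for proving strong converses; see [14].

**Lemma D.1.** *If $q\in\mathcal M_K$ and $R_l\ge\log K+\Delta$ with $0<\Delta\le P$, then $\int\min(p_l,q)\le e^{-c\Delta^2/P}$.*

*Proof.* We work in the basis $U_l$. Write $\int\min(p_l,q)=e^{-t}$ and $\mu=e^t\min(p_l,q)$. Theorem 4.1, applied to $p_l$, shows that $q\ne p_l$, so $t>0$. If $t>P$, then $t\ge\Delta^2/P$ and we are done. Assume now that $t\le P$.

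The density $\mu$ is admissible, and both $\mathrm{KL}(\mu\|p_l)$ and $\mathrm{KL}(\mu\|q)$ are at most $t$. By (B.4) and Lemma B.2,

$$
\mathcal R(\mu)\le\log K+\tfrac\pi2\sqrt{Pt}. \tag{D.1}
$$

Let $F(y)=-\log p_l(y)-\sum_j\log|y_j|-Pc_0$, so that $\mathcal R(\mu)=\mathbb E_\mu F-\mathrm{KL}(\mu\|p_l)$. Under $p_l$, the variable $F-R_l$ is a sum of $P$ independent variables of the form $B-\mathbb EB$. For $0<\theta\le1/8$, inequalities (B.1) and (A.1) give $\theta(R_l-\mathbb E_\mu F)\le t+C_1P\theta^2$. Choosing $\theta=\frac18\sqrt{t/P}$, we obtain

$$
\mathcal R(\mu)\ge R_l-t-t/\theta-C_1P\theta\ge R_l-C\sqrt{Pt}.
$$

Comparison with (D.1) yields $\Delta\le C\sqrt{Pt}$. ∎

*Proof of Theorem 4.3.* We have

$$
1-\mathrm{TV}(p,q)=\int\min(p,q)\le\sum_l\int\min(a_lp_l,q).
$$

Bound the terms with $R_l>\log K+\Delta$ by Lemma D.1, and the others by $a_l$. This proves the lower bound.

For the upper bound, keep the components with $R_l\le\log(K/L)-\Delta$. If there are none, the bound is trivial. Otherwise, their renormalized mixture is within total variation $A(\log(K/L)-\Delta)$ of $p$, and Theorem 4.2 applies to it. ∎

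## Appendix E. Proof of Proposition 4.4

By a linear change of variables, we take $\Sigma=\mathrm{Id}$. The function $s\mapsto e^{-s^{\nu/2}}$ is completely monotone. Hence $X\sim p^{\rm ell}$ can be written as $\sqrt VZ$, with a single scalar $V$ and a standard Gaussian vector $Z$.

The variable $\|X\|^\nu$ has the Gamma law of shape $P/\nu$, which gives $h(\log\|X\|)=H(P/\nu)-\log P$. Since the direction of $X$ is independent of $(V,\|X\|)$,

$$
I(V;X)=h(\log\|X\|)-h(\log\|Z\|)=H(P/\nu)-H(P/2).
$$

Stirling's formula gives $H(a)=\frac12\log a+O(1)$ for $a\ge\frac12$. Thus $I(V;X)\le C$.

Let $\omega=\mathcal N(x;0,V\mathrm{Id})/p^{\rm ell}(x)$, and let $q$ be the uniform mixture obtained from $K$ independent draws of $V$. Split $\omega$ according to whether it exceeds $\sqrt K$. For fixed $x$, the empirical mean of the lower part has variance at most $K^{-1/2}$. Bounding the upper part by the triangle inequality, we get

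$$
\mathbb E\int|q-p^{\rm ell}|\le K^{-1/4}+2\,\mathbb P(\omega>\sqrt K),
$$

where the probability refers to the joint law of $(V,X)$. Under this law, $\mathbb E\omega^{-1}=1$, so $\mathbb E\log_+\omega\le I(V;X)+1\le C$. Markov's inequality concludes the proof. ∎

## Appendix F. Proof of Theorem 5.1

We recall Stam's inequality [5]. A smooth density $\mu$ on $\mathbb R^P$, with finite second moments and finite Fisher matrix $J=\mathbb E_\mu[\nabla\log\mu\,\nabla\log\mu^t]$, satisfies

$$
e^{2h(\mu)/P}\operatorname{tr}J\ge2\pi eP .
$$

**Lemma F.1.** *Let $\mu$ be a bounded, smooth, positive density with finite covariance $\Sigma$. Assume that $\nabla\log\mu$ has at most linear growth. For every nondegenerate Gaussian $N$,*

$$
D(\mu)\le\tfrac12\Big(\operatorname{tr}\Sigma\cdot\mathbb E_\mu\|\nabla\log(\mu/N)\|^2\Big)^{1/2}.
$$

*Proof.* Let $m$ be the mean of $\mu$. By integration by parts, the vector $\nabla\log\mu(y)+\Sigma^{-1}(y-m)$ is orthogonal in $L^2(\mu)$ to all affine functions, and its covariance is $M=J-\Sigma^{-1}$. Thus $M\succeq0$. Since $\nabla\log N$ is affine,

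$$
\operatorname{tr}M\le\mathbb E_\mu\|\nabla\log(\mu/N)\|^2 .
$$

The image of $\mu$ under $J^{1/2}$ has Fisher matrix $\mathrm{Id}$. Applying Stam's inequality to it gives $h(\mu)\ge\frac12\log\det(2\pi eJ^{-1})$. Let $s_i$ be the singular values of $M^{1/2}\Sigma^{1/2}$. Using (B.2), the bound $\log(1+s^2)\le s$, and the Cauchy–Schwarz inequality for the trace norm, we obtain

$$
2D(\mu)\le\log\det(\Sigma J)=\sum_i\log(1+s_i^2)\le\sum_is_i\le\sqrt{\operatorname{tr}\Sigma\operatorname{tr}M}.\qquad∎
$$

*Proof of Theorem 5.1.* For the lower bound, draw $Y\sim p$, and then draw $k$ with the probabilities $\xi_k(Y)$. Differentiating the logarithm of (B.3) eliminates the weights:

$$
\nabla\log(\mu_k/N_k)=\nabla\log(p/q)=(\eta-\eta_q)/\sigma^2\qquad\text{for every }k.
$$

The insensitivity of Fisher information to mixture weights is also the theme of the reweighted inequalities of [12].

All the Gaussians $N_u$ that make up $p$ are centered, with covariance at least $\sigma^2\mathrm{Id}$. Hence $\|\nabla\log p(y)\|\le\|y\|/\sigma^2$. The gradients of $\log q$ and $\log N_k$ also grow at most linearly, so Lemma F.1 applies to each $\mu_k$. Moreover, $\mathbb E\operatorname{tr}\operatorname{Cov}(\mu_k)\le\mathbb E\|Y\|^2\le P\bar v$. By Lemma B.3 and the Cauchy–Schwarz inequality,

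$$
\Phi(K)\le\mathbb ED(\mu_k)\le\tfrac12\Big(P\bar v\cdot\frac{P\,\mathcal E(\eta_q)}{\sigma^4}\Big)^{1/2},
$$

which is the first claim.

For the upper bound, take the random prior $\frac1K\sum_k\mathcal N(0,\Sigma_{u_k})$ of Appendix C, with noisy density $q$. The Wiener filters $W_u=\Sigma_u(\Sigma_u+\sigma^2\mathrm{Id})^{-1}$ are contractions, and

$$
\eta(y)=\mathbb E_u[\omega(u,y)W_uy],\qquad\eta_q(y)=\frac{\sum_k\omega(u_k,y)W_{u_k}y}{\sum_k\omega(u_k,y)} .
$$

For $y\ne0$, set

$$
\phi(u,y)=\frac{W_uy-\eta(y)}{2\|y\|}\qquad\text{and}\qquad d(y)=\frac{\|\eta_q(y)-\eta(y)\|}{2\|y\|}.
$$

Then $\|\phi\|\le1$, $\mathbb E_u[\omega\phi]=0$ and $d\le1$. It follows that

$$
d\le\frac qp\,d+\Big|\frac qp-1\Big|=\Big\|\frac1K\sum_k(\omega\phi)(u_k,\cdot)\Big\|+\Big|\frac1K\sum_k\omega(u_k,\cdot)-1\Big| .
$$

By two applications of Lemma C.1, some realization satisfies $\mathbb E\,d(Y)\le2\varepsilon$. Lemma A.1 gives $\mathbb E\|Y\|^4\le CP^2\bar v^2$. Since $d^4\le d$,

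$$
P\,\mathcal E(\eta_q)=4\,\mathbb E\big[\|Y\|^2d(Y)^2\big]\le4\sqrt{\mathbb E\|Y\|^4\;\mathbb E\,d(Y)}\le CP\bar v\sqrt\varepsilon .\qquad∎
$$

## Appendix G. Proof of Theorem 5.2

We work in the basis $U_1$. The optimal denoiser then acts on each coordinate through the scalar function $\eta(y)=y+\sigma^2(\log g)'(y)$, where $g=\exp(-f^\nu_{\sigma,\lambda})$. Fix $0<\alpha<1$. In this appendix, constants may depend on $(\alpha,\nu,\lambda,\sigma)$, but not on $P$ or $K$.

**Lower bound.** We compare two points of the same cell. This is an entropy version of the differencing arguments used for sublevel set estimates; compare [2].

The function $\eta$ is real analytic. It is not affine, since otherwise $g$, and hence the GGD, would be Gaussian. The zeros of $\eta''$ are therefore isolated. We can choose disjoint compact intervals $I_1,\dots,I_n$, of total probability $\rho\ge1-\alpha$ under $g$, on which $|\eta''|\ge m>0$.

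Let $\hat x(y)=A_ky+b_k$ on cell $k$, and let $\epsilon>0$ satisfy $\mathcal E(\hat x)\le\epsilon^2$. Let the label $G$ record the cell of $Y$ and, for each $j$, which interval contains $Y_j$, if any. It takes at most $K(n+1)^P$ values. Consequently,

$$
h_*:=h(Y\mid G)\ge-\log K-CP. \tag{G.1}
$$

Let $\mathcal J$ be the set of coordinates that fall in one of the intervals. It is determined by $G$, and $\mathbb E|\mathcal J|=\rho P$. Let $Y'$ be a conditionally independent copy of $Y$ given $G$, and define

$$
S=Y-Y',\qquad Q=\eta(Y)-\eta(Y'),\qquad M=\mathbb E\sum_{j\in\mathcal J}\log|S_j| .
$$

Given $G$, the vectors $Y$ and $S$ and their subvectors have bounded densities and finite second moments. Their entropies and $M$ are therefore finite.

*Step 1: entropy of the difference.* We use the inequality $h(\mu)\le-\mathbb E_\mu\log\mu'$, valid for every density $\mu'$. Given $G$, take for $\mu'$ a product density. Its factors are standard Gaussian for $j\notin\mathcal J$. For $j\in\mathcal J$, they are proportional to $|s|^{\alpha-1}$ on $[-b,b]$, where $b$ is the largest length of the intervals. Since subtracting an independent vector cannot decrease entropy,

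$$
h_*\le h(S\mid G)\le(1-\alpha)M+CP. \tag{G.2}
$$

*Step 2: entropy given the difference.* Fix $(S,G)$ and $j\in\mathcal J$, and let $I$ be the interval containing $Y_j$. Then $Y_j\in I\cap(I+S_j)$. On this interval, the map $y\mapsto\eta(y)-\eta(y-S_j)$ is monotone, with derivative at least $m|S_j|$ in absolute value. It sends $Y_j$ to $Q_j$. The change of variables formula gives

$$
h(Y_{\mathcal J}\mid S,G)\le h(Q_{\mathcal J}\mid S,G)-M+CP .
$$

The points $Y$ and $Y'$ have the same law and lie in the same cell, so $\mathbb E\|Q-A_kS\|^2\le4P\epsilon^2$. Comparison with the Gaussian of mean $(A_kS)_{\mathcal J}$ and covariance $\epsilon^2\mathrm{Id}$ gives

$$
h(Q_{\mathcal J}\mid S,G)\le\rho P\log\epsilon+CP .
$$

Comparison with a standard Gaussian gives $h(Y_{\mathcal J^c}\mid G)\le CP$. By subadditivity,

$$
h(Y\mid S,G)\le\rho P\log\epsilon-M+CP. \tag{G.3}
$$

*Step 3: conclusion.* The map $(Y,Y')\mapsto(S,Y)$ preserves volume, so $2h_*=h(S\mid G)+h(Y\mid S,G)$. We add (G.2) and (G.3), and then use the lower bound on $M$ from (G.2):

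$$
2h_*\le\rho P\log\epsilon-\alpha M+CP\le\rho P\log\epsilon-\frac\alpha{1-\alpha}h_*+CP .
$$

With (G.1) and $\rho\ge1-\alpha$, this yields

$$
\log\epsilon^2\ge-\frac{2(2-\alpha)}{(1-\alpha)^2}\,\frac{\log K}P-C .
$$

The coefficient tends to 4 as $\alpha\to0$, which proves the lower bound.

**Upper bound.** We have $g=\mathbb E\,\mathcal N(\cdot\,;0,T)$ with $T\ge\sigma^2$. Differentiating under the expectation gives $|g^{(i)}(y)|\le C(1+|y|)^ig(y)$ for $i\le3$. Hence $|\eta''(y)|\le C(1+|y|)^3$. We also have $|\eta(y)|\le|y|$.

Let $n=\lfloor K^{1/P}\rfloor\ge K^{1/P}/2$. If $n=1$, the zero estimator satisfies the bound. Otherwise, divide $[-n^\alpha,n^\alpha]$ into $n-1$ equal intervals. Replace $\eta$ by a tangent line on each of them, and by zero on the complement. By Taylor's formula, the squared error on the intervals is at most $Cn^{10\alpha-4}$. Since $g$ has moments of all orders, the complement contributes at most $Cn^{-4}$ to the mean square error.

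Applying this rule to every coordinate defines an estimator with at most $n^P\le K$ cells and excess error at most $Cn^{10\alpha-4}$. Taking $\alpha$ small enough concludes the proof. ∎
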